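\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\T}{\top}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Sharp Factor of Four between Real and Quaternion Completion Ranks and Its Application in Image Inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

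\begin{abstract}
In this paper, we ask whether low rank quaternion inpainting gains anything on an image without color. The rank of a fully observed gray image is the same over the reals, the complex numbers and the quaternions. When pixels are missing, we show that the smallest completion ranks can be $(4-o(1))r$, $(2-o(1))r$ and $r$, respectively. The factors $4$ and $2$ are the best possible. More generally, we determine the best factor between any two division rings. It is always an integer or infinite. The same construction shows that approximating the real or quaternion completion rank within a constant factor $\gamma$ is $\exists\RR$-complete for $\gamma<2$ and $\exists\CC$-complete for $\gamma\ge 2$.
\end{abstract}

\section{Introduction}

In 1996, Sangwine \cite{Sa96} represented color pixels by pure quaternions. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX20} proposed the low rank quaternion decomposition (LRQD) algorithm for inpainting an image $D$ observed on a mask $\Omega$. Writing $\HH$ for the quaternions, their model is
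\begin{equation} \label{model}
\min_{A \in \HH^{m \times r},\ B \in \HH^{r \times n},\ X \in \HH^{m \times n}} \left\{ \frac12 \|AB-X\|_F^2 : X_\Omega = D_\Omega \right\}.
\end{equation}
The usual reason for using quaternions is that they couple the three color channels. This reason disappears for a gray image, which is a real matrix up to a constant factor. Indeed, the rank of a real matrix is the same over $\RR$, $\CC$ and $\HH$. However, (\ref{model}) leaves the missing pixels free to be any quaternions. \emph{By how much can this freedom lower the rank needed to fit a gray image?}

Completion ranks are known to depend on the field. Derksen \cite{De14} gave a partial matrix with real completion rank $7$ and complex completion rank $6$. For $4\times4$ matrices with missing diagonal, these ranks can be $3$ and $2$ \cite{BBS20}. This ratio $3/2$ is the largest we know of for real against complex completion. Also see \cite{BFHRS08, DG25, KB07} for zero and sign patterns. Between fields of different characteristics the ratio is unbounded \cite{LS09}. Shitov \cite{Sh16} encoded an arbitrary polynomial system in a partial matrix which has a completion of rank three if and only if the system is solvable. His argument uses an observed identity block whose size equals the rank. It gives no control over completions of larger rank.

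In this paper, we obtain such control. From a system of noncommutative polynomial equations we build masks whose completion rank, over any division ring, is asymptotically $r$ times the least size of a matrix solution of the system. Applied to Hamilton's relations, this gives black and white images with quaternion completion rank $r$, complex completion rank $(2-o(1))r$ and real completion rank $(4-o(1))r$. Thus the elementary upper bounds, which come from writing quaternions as $2\times 2$ complex or $4\times 4$ real matrices, have the best possible constants. Half of the saving, a factor of two, is lost if the completion must be a pure quaternion matrix.

The masks also determine the complexity of choosing $r$ in (\ref{model}) up to a constant factor. Computing a completion rank exactly is NP-hard \cite{Pe96}, and over a field it is equivalent to solving polynomial equations \cite{Sh16}. Recently, NP-hardness of constant factor approximation was shown for finite fields and for positive semi-definite or bounded real completions \cite{CH23, CH25}. Also see \cite{GRT26}. Our result identifies the exact complexity class for each constant factor over $\RR$, $\CC$ and $\HH$. Over $\RR$ and $\HH$ it passes from $\exists\RR$ to $\exists\CC$ at the factor two.

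Section 2 collects preliminary material and a small example. The masks and the main theorem are presented in Section 3, and the lower bound in that theorem is proved in Section 4. We apply it to inpainting in Section 5 and to complexity in Section 6. Section 7 contains final remarks.

\section{Preliminary}

\subsection{Quaternion Matrices}

We write $[r]=\{1,\dots,r\}$. The unit column vectors are $\e_1,\e_2,\dots$, and $I$ is an identity matrix. The letters $F$ and $K$ denote division rings. Over $F$, column vectors form a right vector space and row vectors form a left vector space. The rank of $X\in F^{m\times n}$ is the dimension of its column span. It is also the least $r$ such that $X=AB$ with $A\in F^{m\times r}$ and $B\in F^{r\times n}$.

A quaternion matrix is \emph{pure} if its real part is zero. Every $X\in\HH^{m\times n}$ can be written as $X=X_1+X_2\jj$ with $X_1,X_2$ complex. Its complex representation
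$$X^C=\begin{pmatrix} X_1 & X_2\\ -\bar X_2 & \bar X_1\end{pmatrix}$$
preserves sums and products, and $\rank(X^C)=2\,\rank(X)$ \cite{Zh97}.

\subsection{Completion Ranks}

A \emph{completion} of $(D,\Omega)$ over $F$ is a matrix $X$ over $F$ with $X_\Omega=D_\Omega$. The least rank of a completion is denoted by $\mr_F(D,\Omega)$, or simply $\mr_F$. Thus $\mr_\HH(D,\Omega)$ is the least $r$ for which (\ref{model}) attains the value zero.

Let $\vg=\ii+\jj+\kk$. A gray image has the form $D\vg$ with $D$ real. Since multiplication by $\vg$ preserves the rank, $\mr_\HH(D\vg,\Omega)=\mr_\HH(D,\Omega)$. Hence we may work with $D$.

\begin{Prop} \label{easy}
Suppose that $D$ is real. Then
$$\mr_\HH\le \mr_\CC\le 2\,\mr_\HH \qquad\mbox{and}\qquad \mr_\CC\le\mr_\RR\le 2\,\mr_\CC .$$
\end{Prop}
\begin{proof}
The lower bounds hold because $\RR\subset\CC\subset\HH$. If $X=X_1+X_2\jj$ is a quaternion completion, then $X_1$ is a complex completion and a submatrix of $X^C$. If $X$ is a complex completion, then $(X+\bar X)/2$ is a real completion.
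\end{proof}

Noncommutativity can already lower the rank in a small case. Consider
$$\begin{pmatrix}
1&0&*&*&-1&0&*\\
0&1&*&0&*&*&-1\\
{*}&*&0&1&*&1&*\\
{*}&1&*&1&0&*&*\\
0&*&1&*&1&*&*\\
1&*&*&*&*&1&0\\
{*}&0&1&*&*&*&1
\end{pmatrix},$$
where $*$ marks a missing entry. In a completion $AB$ of rank two, we may assume that the leading $2\times2$ blocks of $A$ and $B$ are $I$. Let $(x,y)$ be the third row of $A$. The entries $(3,4)$, $(4,4)$, $(4,5)$, $(5,5)$, $(5,3)$, read in this order, give $x\ne0$ and $B_{23}=x$. The entries $(3,6)$, $(6,6)$, $(6,7)$, $(7,7)$, $(7,3)$ give $y\neq 0$ and $B_{13}=y$. The only remaining condition is the entry $(3,3)$, which reads $xy+yx=0$. Therefore $\mr_\HH=2<\mr_\CC$.

\subsection{Systems of Equations}

Let $x_1,\dots,x_\nu$ be noncommuting unknowns, and let $\Lambda=\{0,1,x_1,\dots,x_\nu\}$. A \emph{system} $\Sy$ is a finite set of equations
\begin{equation} \label{eqn}
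z=w+yx,
\end{equation}
where $w,x,y\in\Lambda$ and $z$ is an unknown different from $w,x,y$.

Any finite set of noncommutative polynomial equations with integer coefficients can be brought to this form in polynomial time, without changing its solvability in any ring. We introduce a new unknown for each sum $z=w+1\cdot x$ and each product $z=0+yx$. We force an unknown to vanish by $z=0+0\cdot0$, and we obtain $-1$ as an unknown whose sum with $1$ vanishes. This conversion will be made without comment.

A \emph{solution of size $d$} over $F$ is a solution in the ring $F^{d\times d}$. Let $\mu_F(\Sy)$ be the least $d\ge1$ for which one exists, and let $\mu_F(\Sy)=\infty$ if there is none. We need three examples:
$$\begin{array}{ll|ccc}
 & & \mu_\HH & \mu_\CC & \mu_\RR\\ \hline
\Sy_1: & x^2=y^2=-1,\quad xy=-yx & 1&2&4\\
\Sy_2: & x^4=y^4=1,\quad xy=-yx & 1&2&2\\
\Sy_3: & x^2=0,\quad xy+yx=1 & 2&2&2
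\end{array}$$
The systems $\Sy_1$ and $\Sy_2$ are solved by $\ii,\jj$ and by $\ii^C,\jj^C$, but not by complex numbers. A real solution of $\Sy_1$ of size $d$ is the same as a structure of $\HH$-vector space on $\RR^d$, so it exists exactly when $4$ divides $d$. The system $\Sy_2$ is solved by two reflections of $\RR^2$ whose axes meet at $45$ degrees. The system $\Sy_3$ has no solution in a division ring, and is solved by the $2\times 2$ matrices $\e_1\e_2^\T$ and $\e_2\e_1^\T$.

\section{A Mask Associated with A System of Equations}

Let $\Sy$ be a system, and let $\mathcal R=\mathbb Z\langle x_1,\dots,x_\nu\rangle$ be the ring of noncommutative polynomials in its unknowns. A \emph{signed word} is plus or minus a product of unknowns, the empty product being $1$. For $\ell\ge 0$, let $W_\ell$ consist of $0$ and the signed words of length at most $\ell$.

We call an element of $\mathcal R$ \emph{null} if it is $0$ or has the form $\alpha(z-w-yx)\beta$, where $\alpha,\beta$ are signed words and (\ref{eqn}) is an equation of $\Sy$. In the latter case it contains the monomial $\alpha z\beta$. Hence $1$ is not null.

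The rows and columns of our image are indexed by the finite set
$$P(r,\ell)=\left\{p=(a_p,b_p) : a_p\in W_\ell^{1\times r},\ b_p\in W_\ell^{r\times 1},\ a_pb_p=1 \mbox{ in } \mathcal R\right\}.$$
The entries of $a_p$ and $b_p$ are denoted by $a_{p,t}$ and $b_{p,t}$. The image is the identity matrix $I$, and the mask is
$$\Omega(\Sy,r,\ell)=\left\{(p,q) \in P(r,\ell)\times P(r,\ell): p=q \ \mbox{ or }\ a_pb_q \mbox{ is null}\right\}.$$
In other terms, its completion rank is the minrank of a directed graph. Indexing by pairs of vectors goes back to Peeters \cite{Pe96}. Taking vectors of polynomials, and observing a zero when their product is one of the equations, is the idea of Shitov \cite{Sh16}, who used vectors of length three. The new point is the lower bound in the following theorem, which is our main result.

\begin{Thm} \label{main}
For each $\ell\ge1$ and $\epsilon>0$, there is $r_0=r_0(\ell,\epsilon)$ with the following property. For every $r\ge r_0$, every system $\Sy$ and every division ring $F$,
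\begin{equation} \label{bounds}
\bigl(\min\{\mu_F(\Sy),\ell+1\}-\epsilon\bigr)\,r \ <\ \mr_F\bigl(I,\Omega(\Sy,r,\ell)\bigr)\ \le\ \mu_F(\Sy)\,r .
\end{equation}
If $\mu_F(\Sy)=1$, then the completion rank is exactly $r$.
\end{Thm}

The upper bound is immediate. A solution of size $d$ defines a ring homomorphism $\pi:\mathcal R\to F^{d\times d}$ which sends null elements to zero. The block matrix
\begin{equation} \label{block}
\bigl(\pi(a_pb_q)\bigr)_{p,q}=\Bigl(\sum_{t=1}^r\pi(a_{p,t})\pi(b_{q,t})\Bigr)_{p,q}
\end{equation}
has rank at most $dr$, and the $(1,1)$ entries of its blocks form a completion. Moreover, the indices $(\e_t^\T,\e_t)$, $t\in[r]$, give a fully observed $r\times r$ identity block. This yields the last assertion. The lower bound is the subject of Section 4.

\section{Rank Analysis}

In this section, $\Sy$ and $F$ are fixed. The completion obtained from (\ref{block}) is a sum of $r$ terms of rank at most $d$, and the $t$th term vanishes wherever $a_{p,t}=0$ or $b_{q,t}=0$. We give this property a name.

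\begin{Def} \label{split}
Let $k\ge1$ and $\ell,d\ge0$. A split completion of type $(k,\ell,d)$ consists of maps $\phi_t:P(k,\ell)\to F^{1\times d}$ and $\psi_t:P(k,\ell)\to F^{d\times1}$, for $t\in[k]$, such that

(1) $\phi_t(p)=0$ whenever $a_{p,t}=0$, and $\psi_t(q)=0$ whenever $b_{q,t}=0$;

(2) $\sum_{t=1}^k\phi_t(p)\psi_t(q)$ equals $1$ if $p=q$, and equals $0$ if $a_pb_q$ is null.
\end{Def}

No linearity is assumed, and $\phi_t(p)$ may depend on all the coordinates of $p$. For $d=0$ the sum in (2) is zero. Since $P(k,\ell)$ is not empty, there is no split completion with $d=0$.

We first show that any completion of rank at most $(d+1-\epsilon)r$ splits on a few coordinates. We then show that a split completion either contains a solution of size $d$, or leads to a split completion with a smaller $d$.

\begin{Lem} \label{flat}
Let $k\ge1$, $d\ge0$ and $0<\epsilon<1$. There is $r_1=r_1(k,d,\epsilon)$ such that the following holds for $r\ge r_1$. Consider a finite family of vectors over $F$, spanning a space of dimension $s\le(d+1-\epsilon)r$. Suppose that each vector is labelled by a subset of $[r]$ with at most $k$ elements. For $U\subseteq[r]$, let $V_U$ be the span of the vectors whose labels are contained in $U$. Then there are disjoint sets $C,Q\subseteq[r]$ with $|Q|=k$ such that
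\begin{eqnarray}
\dim V_{C\cup\{t\}}-\dim V_C&\le& d \qquad\mbox{for all } t\in Q, \label{inc}\\
V_{C\cup S}&=&V_C+\sum_{t\in S}V_{C\cup\{t\}} \qquad\mbox{for all } S\subseteq Q. \label{add}
\end{eqnarray}
\end{Lem}
\begin{proof}
Let $\eta=\epsilon/(4d+4)$, and assume that $\eta r\ge1$. Let $N$ be the set of integers in $[\eta r,(1-\eta)r]$. For $t\notin C$, call $(C,t)$ \emph{good} if the inequality in (\ref{inc}) holds.

Take any ordering of $[r]$. For $j=0,\dots,r-1$, consider the pair formed by the set of its first $j$ elements and its next element. At most $s/(d+1)\le(1-4\eta)r$ of these $r$ pairs are not good. At most $2\eta r+1\le3\eta r$ of them have $j\notin N$. Hence at least $\eta r\ge\eta|N|$ of them are good and have $j\in N$.

Choose $j\in N$ uniformly at random, then a uniform $j$-element set $C\subseteq[r]$, and then $t_1,\dots,t_k$ independently and uniformly from $[r]\setminus C$. Averaging the above count over all orderings shows that $(C,t_1)$ is good with probability at least $\eta$. The $t_i$ are independent given $C$. By Jensen's inequality, all the pairs $(C,t_i)$ are good with probability at least $\eta^k$.

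We exclude two events. The first is that two of the $t_i$ coincide. Its probability is at most $k^2/(\eta r)$.

For the second, fix in advance a basis of each $V_U$, consisting of vectors of the family with labels in $U$. Say that two distinct elements of $U$ are \emph{linked in $U$} if they lie in the label of one vector of this basis. At most $s\binom k2$ pairs are linked in $U$. Let $\Theta\subseteq[k]$ with $|\Theta|\ge2$, and put $U=C\cup\{t_i:i\in\Theta\}$. Condition on $j$, on the $t_i$ with $i\in\Theta$ being distinct, and on $U$. Then $(t_i)_{i\in\Theta}$ is a uniform tuple of distinct elements of $U$, and $|U|\ge\eta r+2$. So two of its members are linked in $U$ with probability at most
$$\binom k2\, s\binom k2\Big/\binom{|U|}2\ \le\ \frac{k^4(d+1)}{\eta^2r}.$$
The second event is that the $t_i$ are distinct and this happens for some $\Theta$. There are at most $2^k$ sets $\Theta$.

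For $r$ large in terms of $k,d,\epsilon$, the two events have total probability less than $\eta^k$. Take an outcome which avoids them and in which all $(C,t_i)$ are good. Let $Q=\{t_1,\dots,t_k\}$. Then (\ref{inc}) holds. For $S\subseteq Q$, the label of each basis vector of $V_{C\cup S}$ contains at most one element of $S$. This gives (\ref{add}).
\end{proof}

\begin{Lem} \label{start}
Suppose that $r\ge r_1(k,d,\epsilon)$ and $\mr_F(I,\Omega(\Sy,r,\ell))\le(d+1-\epsilon)r$. Then there is a split completion of type $(k,\ell,d)$.
\end{Lem}
\begin{proof}
Let $X$ be a completion of least rank. Take the columns $X_q$ for which $b_q$ has at most $k$ nonzero entries, and label $X_q$ by the support of $b_q$. Let $C$ and $Q$ be given by Lemma \ref{flat}. If $a_p$ and $b_q$ have disjoint supports, then $a_pb_q=0$, and so $X_{pq}=0$. Consequently,
\begin{equation} \label{vanish}
\mbox{if $a_p$ vanishes on $U$, then the $p$th entry of every vector of $V_U$ is zero.}
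\end{equation}
By (\ref{inc}), for each $t\in Q$ there is a matrix $E_t$ with $d$ columns, all in $V_{C\cup\{t\}}$, which span this space modulo $V_C$.

Identify $[k]$ with $Q$, and regard $P(k,\ell)$ as a subset of $P(r,\ell)$ by padding with zeros. Let $q\in P(k,\ell)$, and let $S\subseteq Q$ be the support of $b_q$. By (\ref{add}), we may write
$$X_q=c(q)+\sum_{t\in Q}E_t\psi_t(q),$$
with $c(q)\in V_C$, $\psi_t(q)\in F^{d\times 1}$, and $\psi_t(q)=0$ for $t\notin S$. For $p\in P(k,\ell)$, let $\phi_t(p)$ be the $p$th row of $E_t$. By (\ref{vanish}) with $U=C\cup\{t\}$, we have $\phi_t(p)=0$ if $a_{p,t}=0$. By (\ref{vanish}) with $U=C$, we have $X_{pq}=\sum_{t\in Q}\phi_t(p)\psi_t(q)$. Both conditions of Definition \ref{split} follow.
\end{proof}

The last part of the next proof is a von Staudt construction with matrix coordinates. See \cite{KPY23} for such constructions.

\begin{Lem} \label{descent}
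Let $k,\ell,d\ge1$. Suppose that there is a split completion of type $(3k^2,\ell,d)$. Then either there is a split completion of type $(k,\ell-1,d-1)$, or $\Sy$ has a solution of size $d$ over $F$.
\end{Lem}
\begin{proof}
Assume that there is no split completion of type $(k,\ell-1,d-1)$. Divide the coordinates into $k^2$ groups of three, and denote them by $(i,j)$ with $i\in[k^2]$ and $j\in[3]$. Let $a_p^i\in W_\ell^{1\times3}$ and $b_p^i\in W_\ell^{3\times 1}$ be the parts of $a_p$ and $b_p$ in group $i$. Let $\phi^i(p)\in F^{1\times3d}$ and $\psi^i(p)\in F^{3d\times1}$ be the vectors whose $j$th blocks are $\phi_{i,j}(p)$ and $\psi_{i,j}(p)$.

For $i\in J\subseteq[k^2]$, $u\in W_1^{1\times3}$ and $v\in W_1^{3\times1}$, define
\begin{eqnarray*}
\Phi(i,J,u)&=&\mbox{left span of }\{\phi^i(p): a_p^i\in W_{\ell-1}u,\ a_p^{i'}=0 \mbox{ for all } i'\notin J\},\\
\Psi(i,J,v)&=&\mbox{right span of }\{\psi^i(q): b_q^i\in vW_{\ell-1},\ b_q^{i'}=0 \mbox{ for all } i'\notin J\},
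\end{eqnarray*}
where $p,q$ range over $P(3k^2,\ell)$. Call $(i,J)$ \emph{column full} if, for all $v$ and $j$ with $v_j=1$, the projection of $\Psi(i,J,v)$ to the $j$th block is all of $F^{d\times1}$. Call it \emph{row full} if, for all $u$ and $j$ with $u_j=1$, the projection of $\Phi(i,J,u)$ to the $j$th block is all of $F^{1\times d}$.

\medskip
(1) We first show that every $J$ with $|J|=k$ contains an $i$ such that $(i,J)$ is column full.

Suppose not. For each $i\in J$, choose $v^i$ and $j_i$ with $v^i_{j_i}=1$ for which the projection is a proper subspace. Choose $G_i\in F^{d\times(d-1)}$ with independent columns whose span contains this subspace. Index the coordinates of $P(k,\ell-1)$ by $J$. For $p\in P(k,\ell-1)$, define $\hat p$ by
$$a_{\hat p}^i=a_{p,i}\,\e_{j_i}^\T,\qquad b_{\hat p}^i=v^i\,b_{p,i}\qquad\mbox{for } i\in J,$$
with zeros in the other groups. All these entries lie in $W_\ell$, and $a_{\hat p}b_{\hat q}=a_pb_q$. In particular, $\hat p\in P(3k^2,\ell)$. Since $\psi^i(\hat q)\in\Psi(i,J,v^i)$, we can define $\phi_i'$ and $\psi_i'$ by
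$$\phi_i'(p)=\phi_{i,j_i}(\hat p)\,G_i,\qquad G_i\,\psi'_i(q)=\psi_{i,j_i}(\hat q).$$
They satisfy condition (1) of Definition \ref{split}, because the columns of $G_i$ are independent. The row $a_{\hat p}$ is supported on the coordinates $(i,j_i)$ with $i\in J$. Hence
$$\sum_{i\in J}\phi_i'(p)\psi_i'(q)=\sum_{i=1}^{k^2}\sum_{j=1}^3\phi_{i,j}(\hat p)\psi_{i,j}(\hat q),$$
and condition (2) holds as well. This is a split completion of type $(k,\ell-1,d-1)$, a contradiction.

Likewise, every $J$ with $|J|=k$ contains an $i$ such that $(i,J)$ is row full. Here we use $a_{\hat p}^i=a_{p,i}u^i$, $b_{\hat p}^i=\e_{j_i}b_{p,i}$ and matrices $G_i\in F^{(d-1)\times d}$ with independent rows, and we define the new maps by $\phi_i'(p)G_i=\phi_{i,j_i}(\hat p)$ and $\psi_i'(q)=G_i\psi_{i,j_i}(\hat q)$.

\medskip
(2) Next we find one group where both properties can be used together.

Partition $[k^2]$ into $k$ sets of size $k$. From each part $J$, pick an $i$ such that $(i,J)$ is row full. The picked elements form a set $L$ of size $k$. Fix $i\in L$ such that $(i,L)$ is column full, and let $J$ be the part containing $i$. Then $(i,J)$ is row full and $J\cap L=\{i\}$.

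Whenever $u_j=1$, fix a $d\times3d$ matrix $\Phi_j[u]$ whose rows lie in $\Phi(i,J,u)$ and whose $j$th block is $I$. Whenever $v_j=1$, fix a $3d\times d$ matrix $\Psi_j[v]$ whose columns lie in $\Psi(i,L,v)$ and whose $j$th block is $I$. By condition (1) of Definition \ref{split}, a block of either matrix is zero if the corresponding entry of $u$ or $v$ is zero. Furthermore,
\begin{equation} \label{orth}
\Phi_h[u]\,\Psi_j[v]=0\qquad\mbox{if $u_h=v_j=1$ and $uv$ is null.}
\end{equation}
To see this, let $\phi^i(p)$ and $\psi^i(q)$ be among the vectors spanning $\Phi(i,J,u)$ and $\Psi(i,L,v)$. In each group other than $i$, one of $a_p$ and $b_q$ vanishes. Hence $a_pb_q=\alpha\,uv\,\beta$ with $\alpha,\beta\in W_{\ell-1}$, which is null. For the same reason, the sum in Definition \ref{split} reduces to $\phi^i(p)\psi^i(q)$. So this product is zero.

\medskip
(3) Finally, we construct a solution.

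For distinct $h,j\in[3]$ and $x\in\Lambda$, let $T_{hj}(x)\in F^{d\times d}$ be the $h$th block of $\Psi_j[\e_j+\e_hx]$. Then $T_{hj}(0)=0$. Using (\ref{orth}) with $v=\e_j+\e_hx$, we see that
\begin{equation} \label{rows}
\mbox{if $u_h=1$ and $u_j=-x$, then the $j$th block of $\Phi_h[u]$ is $-T_{hj}(x)$.}
\end{equation}
Using (\ref{orth}) and (\ref{rows}) with $u=\e_h^\T-x\e_j^\T$, we see that
\begin{equation} \label{cols}
\mbox{if $v_j=1$ and $v_h=x$, then the $h$th block of $\Psi_j[v]$ is $T_{hj}(x)$.}
\end{equation}
The equality $\Phi_j[\e_j^\T-\e_h^\T]\,\Psi_j[\e_j+\e_h]=0$ now reads $T_{jh}(1)T_{hj}(1)=I$. Thus each $T_{hj}(1)$ is invertible.

Let $w,x,y,z\in\Lambda$, $u=(-w,-y,1)$ and $v=(1,x,z)^\T$. Then $uv=z-w-yx$. Applying (\ref{orth})--(\ref{cols}) to $\Phi_3[u]\Psi_1[v]$, we obtain
\begin{equation} \label{staudt}
T_{31}(z)=T_{31}(w)+T_{32}(y)T_{21}(x)\qquad\mbox{whenever $z-w-yx$ is null.}
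\end{equation}
The elements $x-0-1\cdot x$ and $y-0-y\cdot1$ are zero, hence null. Therefore
$$T_{31}(x)=T_{32}(1)T_{21}(x)\qquad\mbox{and}\qquad T_{31}(y)=T_{32}(y)T_{21}(1)$$
for all $x,y\in\Lambda$. It follows that $G=T_{31}(1)=T_{32}(1)T_{21}(1)$ is invertible, and that
$$T_{32}(y)T_{21}(x)=T_{31}(y)\,G^{-1}\,T_{31}(x).$$
Put $\pi(x)=G^{-1}T_{31}(x)$. Then $\pi(0)=0$ and $\pi(1)=I$. By (\ref{staudt}), $\pi(z)=\pi(w)+\pi(y)\pi(x)$ for every equation (\ref{eqn}) of $\Sy$. Hence $\pi$ is a solution of size $d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
We may assume that $\epsilon<1$. Define $k_0=1$ and $k_{j+1}=3k_j^2$, and let
$$r_0=\max_{0\le d\le\ell}r_1(k_d,d,\epsilon).$$
This number depends on neither $\Sy$ nor $F$. Let $d=\min\{\mu_F(\Sy),\ell+1\}-1$. Then $0\le d\le\ell$, and $\Sy$ has no solution over $F$ of any size from $1$ to $d$.

Suppose that the lower bound fails for some $r\ge r_0$. By Lemma \ref{start}, there is a split completion of type $(k_d,\ell,d)$. Applying Lemma \ref{descent} $d$ times, we reach one of type $(1,\ell-d,0)$. This is impossible.
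\end{proof}

\section{Applications in Image Inpainting}

We begin with the answer to the question in the introduction.

\begin{Thm} \label{four}
(1) For every $\epsilon>0$ and all large $r$, the identity matrix observed on $\Omega(\Sy_1,r,3)$ satisfies
$$\mr_\HH=r,\qquad (2-\epsilon)r<\mr_\CC\le2r,\qquad (4-\epsilon)r<\mr_\RR\le4r.$$

(2) As $(D,\Omega)$ ranges over real data with $D_\Omega\neq 0$, the pairs $(\mr_\CC/\mr_\HH,\ \mr_\RR/\mr_\CC)$ form a dense subset of the square $[1,2]^2$.
\end{Thm}
\begin{proof}
Part (1) is Theorem \ref{main} for $\Sy_1$. In part (2), the pairs lie in the square by Proposition \ref{easy}.

Place several partial matrices along a diagonal, and observe nothing outside them. The completion rank of the result is the largest of their completion ranks. Indeed, we may pad their factors with zeros to a common inner dimension and stack them. Given $(\sigma,\tau)\in[1,2]^2$, apply this to a fully observed $h\times h$ identity matrix and to the identity matrices observed on $\Omega(\Sy_2,\lfloor\sigma h/2\rfloor,3)$ and $\Omega(\Sy_1,\lfloor\sigma\tau h/4\rfloor,3)$. By Theorem \ref{main}, as $h\to\infty$, their triples $(\mr_\HH,\mr_\CC,\mr_\RR)/h$ tend to
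$$(1,1,1),\qquad(\sigma/2,\ \sigma,\ \sigma),\qquad(\sigma\tau/4,\ \sigma\tau/2,\ \sigma\tau).$$
The entrywise maximum is $(1,\sigma,\sigma\tau)$, as required.
\end{proof}

Part (1) bears on the initial point of the LRQD algorithm. One iteration in \cite{CQZX20} fills the missing entries of $X$ from $AB$ and, for a parameter $\lambda>0$, computes
$$A^+=(XB^*+\lambda A)(BB^*+\lambda I)^{-1},\qquad B^+=\left((A^+)^*A^++\lambda I\right)^{-1}\left((A^+)^*X+\lambda B\right).$$
Suppose that the data and $B$ are real matrices times $\vg$, and that $A$ is real. Since $\vg\vg^*=3$, the same is true of $A^+$ and $B^+$. Hence, for the image $I\vg$ on $\Omega(\Sy_1,r,3)$, no limit point of such a run fits the data when the inner dimension is at most $(4-\epsilon)r$. Yet (\ref{model}) has an exact fit with inner dimension $r$.

The factors in Theorem \ref{four} are instances of a general rule. For division rings $K$ and $F$, let $c(K,F)$ be the supremum of $\mr_F(D,\Omega)/\mr_K(D,\Omega)$ over all zero-one data with $D_\Omega\ne0$.

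\begin{Thm} \label{general}
For any division rings $K$ and $F$,
$$c(K,F)=\sup\{\mu_F(\Sy):\Sy \mbox{ has a solution in } K\}.$$
In particular, $c(K,F)$ is an integer or infinite.
\end{Thm}
\begin{proof}
Suppose that $\Sy$ has a solution in $K$. By Theorem \ref{main}, $c(K,F)\ge\min\{\mu_F(\Sy),\ell+1\}-\epsilon$ for all $\ell$ and $\epsilon$. Thus $c(K,F)\ge\mu_F(\Sy)$.

Conversely, let $\mr_K(D,\Omega)=r$. The equations $\sum_{t=1}^ra_{it}b_{tj}=D_{ij}$, for $(i,j)\in\Omega$, form a system $\Sy$ with a solution in $K$. Suppose that it has a solution of size $d$ over $F$. Then the $(1,1)$ entries of the matrices $\sum_ta_{it}b_{tj}$ form a completion over $F$ of rank at most $dr$. Hence $\mr_F(D,\Omega)\le\mu_F(\Sy)\,r$.
\end{proof}

For example, $x^d=2$ has a real solution, while its rational matrix solutions have size at least $d$. So the ratio of rational to real completion rank is unbounded.

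A completion represents a color image only if it is pure. The model (\ref{model}) does not impose this condition, which was studied for fully observed matrices in \cite{SDN20}. For real $D$, let $\pr(D,\Omega)$ be the least rank of a pure completion of $(D\vg,\Omega)$.

\begin{Cor} \label{pure}
Suppose that $D$ is real. Then
$$\tfrac12\,\mr_\RR\le\pr\le\mr_\CC\le2\,\mr_\HH.$$
For the data in Theorem \ref{four} (1), $\pr=(2-o(1))\,\mr_\HH$ and $\mr_\RR=(2-o(1))\,\pr$ as $r\to\infty$.
\end{Cor}
\begin{proof}
Let $\mathbf u=(\ii-\jj)/\sqrt2$. Then $\RR+\RR\mathbf u$ is a copy of $\CC$, and $\mathbf u\vg$ is pure. If $X$ is a completion of $(D,\Omega)$ over this copy, then $X\vg$ is a pure completion of $(D\vg,\Omega)$. Thus $\pr\le\mr_\CC$.

Now let $AB$ be a pure completion with inner dimension $s$. The real span of the rows of $A$ and the real span of the columns of $B$ are orthogonal under the nondegenerate pairing ${\rm Re}(ab)$ of $\HH^{1\times s}$ and $\HH^{s\times1}$. Hence one of these spans has real dimension at most $2s$. The $\ii$-component of $AB$ is given by a real bilinear form on them, so its rank is at most $2s$. It is a real completion of $(D,\Omega)$. Thus $\mr_\RR\le2\,\pr$. The other claims follow from Proposition \ref{easy} and Theorem \ref{four}.
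\end{proof}

Quaternion completion is often computed through the complex representation, as in \cite{MK19}. One might hope to complete $D^C$ as an ordinary complex matrix and halve the resulting rank. This can be wrong by the largest possible factor. Let $\tilde\Omega$ consist of the four copies of $\Omega$ in $D^C$.

\begin{Cor}
For any quaternion data,
$$\mr_\HH(D,\Omega)\le\mr_\CC(D^C,\tilde\Omega)\le2\,\mr_\HH(D,\Omega).$$
The ratio $\mr_\CC(D^C,\tilde\Omega)/\mr_\HH(D,\Omega)$ can be arbitrarily close to $1$, even with $D=I$.
\end{Cor}
\begin{proof}
If $X$ completes $D$, then $X^C$ completes $D^C$. If $Y$ completes $D^C$, then $(I\ \ 0)\,Y\binom{I}{\jj I}$ completes $D$ and has rank at most $\rank(Y)$. This proves the inequalities.

Let $D=I$ and $\Omega=\Omega(\Sy_3,r,1)$. For a real solution of $\Sy_3$ of size two, the matrix (\ref{block}) is a completion of $(D^C,\tilde\Omega)$ after reordering its rows and columns. Its rank is at most $2r$. By Theorem \ref{main}, $\mr_\HH(D,\Omega)>(2-\epsilon)r$ for large $r$.
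\end{proof}

\section{Complexity Analysis}

Let $\exists\RR$ and $\exists\CC$ be the classes of problems with a polynomial time many-one reduction to the solvability of integer polynomial equations in $\RR$ and in $\CC$, respectively. Then ${\rm NP}\subseteq\exists\CC\subseteq\exists\RR$. Under the generalized Riemann hypothesis, $\exists\CC$ lies in the second level of the polynomial hierarchy \cite{Ko96}. We know of no such bound for $\exists\RR$.

Fix $\gamma\ge1$. The input of the problem ${\rm Gap}_F(\gamma)$ is an integer matrix $D\in\mathbb Z^{m\times n}$, a mask $\Omega$ and a positive integer $k\le\min\{m,n\}$. The task is to distinguish $\mr_F(D,\Omega)\le k$ from $\mr_F(D,\Omega)>\gamma k$. We call it complete for a class if it is hard for that class and some problem in the class separates the two cases.

\begin{Thm} \label{complexity}
(1) For $F=\RR$ or $\HH$, and $1\le\gamma<2$, the problem ${\rm Gap}_F(\gamma)$ is $\exists\RR$-complete.

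(2) For $F=\RR$ or $\HH$, and $\gamma\ge2$, it is $\exists\CC$-complete. For $F=\CC$, it is $\exists\CC$-complete for every $\gamma\ge1$.

In each case, hardness holds with $D=I$ and with $k$ a constant depending only on $\gamma$.
\end{Thm}
\begin{proof}
The condition $\mr_F\le k$ is the solvability of $(AB)_\Omega=D_\Omega$. It is in $\exists\RR$ for $F=\RR,\HH$, and in $\exists\CC$ for $F=\CC$. Let $\gamma\ge2$. By Proposition \ref{easy}, the test $\mr_\CC\le k$ separates the two cases of ${\rm Gap}_\RR(\gamma)$, and the test $\mr_\CC\le2k$ separates those of ${\rm Gap}_\HH(\gamma)$. This proves membership.

For fixed $r$ and $\ell$, the mask $\Omega(\Sy,r,\ell)$ can be computed from $\Sy$ in polynomial time. Indeed, $|P(r,\ell)|\le|W_\ell|^{2r}$ is polynomial in $\nu$. Each $a_pb_q$ has degree at most $2\ell$, so to test whether it is null we need only try $\alpha,\beta\in W_{2\ell}$. Now let a set $E$ of commutative integer polynomial equations in $x_1,\dots,x_\nu$ be given. Write each monomial in any order, add all the equations $x_ix_j=x_jx_i$, and call the resulting system $\Sy$.

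(1) For $F=\RR$, we have $\mu_F(\Sy)=1$ if and only if $E$ has a real solution. For $F=\HH$, add two unknowns which satisfy $\Sy_1$ and commute with every $x_i$. Two quaternions satisfying $\Sy_1$ generate $\HH$ over $\RR$, so the $x_i$ must be real, and the same equivalence holds. Take $\ell=1$, $\epsilon=2-\gamma$ and $k=r=r_0(\ell,\epsilon)$. By (\ref{bounds}), the completion rank is at most $k$ if $E$ has a real solution, and exceeds $\gamma k$ otherwise.

(2) If $E$ has a complex solution, then $\mu_F(\Sy)\le2$ for $F=\RR,\CC,\HH$. Conversely, a matrix solution over any of these rings gives a complex matrix solution, by the complex representation if necessary. Commuting complex matrices have a common eigenvector, and the corresponding eigenvalues solve $E$. Hence $\mu_F(\Sy)=\infty$ if $E$ has no complex solution. Take $\ell=\lceil2\gamma\rceil$, $\epsilon=1/2$, $r=r_0(\ell,\epsilon)$ and $k=2r$. By (\ref{bounds}), the completion rank is at most $k$ in the first case, and exceeds $\gamma k$ in the second.
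\end{proof}

\section{Concluding Remarks}

A rank saving in the quaternion model (\ref{model}) need not come from correlation between color channels. On gray data, the multiplication of $\HH$ alone can save a factor approaching four. The masks that show this are extremely large, and our theorems concern exact fits. We make no claim about natural images or noisy data.

We have not determined whether $\mr_\RR=4\,\mr_\HH$ can hold exactly for nonzero data, or whether the loss $\epsilon r$ in (\ref{bounds}) can be replaced by a constant. It would also be useful to know the largest real completion rank when the quaternion completion rank is two. By Section 2, it lies between $3$ and $8$.

\end{document}
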